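# Replication Laws with Early Stopping: Optimal Honest Intervals for Every Pass@k Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Many language model evaluations let a run continue for up to $K$ attempts and end it at the first success. Solved runs can then be far cheaper than unsolved ones. Cheng et al. (2026) found the best width of an honest confidence interval when the runs of each task agree. Their worst case places every success at the last attempt, and their designs leave early-stopping savings unspent. We ask what the best width is for a given pass@$k$ curve, and determine it for every curve and every hard budget. After one complete pass, the cost of certifying the score is governed by the slowest solved tasks, at most one for each unsolved task. Unsolved tasks need only short repeats. When the budget must also pay for first runs, the optimal width is given by a convex program for abandoning runs plus an explicit audit term. With $M$ tasks, the bounds match up to an additive $1/M$ and a factor depending only on the confidence level. They lose no factor in the budget, and the lower bounds cover all adaptive evaluators. Given a target width, one procedure meets the optimal budget with high probability without knowing the curve.

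## 1 Introduction

An evaluator who runs each benchmark task once cannot tell how much the score would change with other seeds. Cheng et al. (2026) made this difficulty precise. They require an interval that is *honest*, meaning valid for every fixed grid of outcomes. They then ask how narrow it can be on *pure* grids, where all runs of a task agree. With $M$ tasks and a budget of $M+n$ full-length runs, the answer has order $[M(n+1)]^{-1/2}$ if every task must be observed and $[M(n+\sqrt M)]^{-1/2}$ otherwise.

Their model also lets a run end early or be abandoned. Neither feature affects these rates, because their hardest grids reveal nothing before the last step. Long runs are also where their method is weakest empirically. At $K=1000$, it beat uniform sampling in only 27 of 528 conditions. We ask which runs should be repeated, and for how long, when runs can end early.

Consider 1,000 tasks with up to 1,000 attempts per run. Suppose 500 tasks are never solved and the others are always solved within ten attempts. One pass costs about 500,000 responses, and repeating every task costs that much again. However, two randomly drawn runs of a task are exchangeable. A success followed by a failure is exactly as likely as the reverse. Repeating only the solved tasks therefore measures the variability of the whole benchmark, and it costs at most 5,000 responses.

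The same symmetry can be used at any depth. We repeat unsolved tasks only up to a cutoff and give longer repeats to tasks first solved after it. This paper makes three contributions.

- We find the optimal width after one complete pass, for every pass@$k$ curve and every budget for repeats. One design attains it for all curves. It chooses its audits from earlier outcomes, a case for which Cheng et al. did not prove coverage.
- We find the optimal width for every curve and every total budget, allowing skipped tasks and abandoned runs. The two earlier laws arise when half the tasks are solved, all at the last step.
- We show that an evaluator with a target width can meet the optimal budget without knowing the curve.

## 2 Related work

**Honest intervals on a fixed benchmark.** We take the model, the honesty requirement and the use of disagreements from Cheng et al. (2026). Our lower bounds extend their comparison of pure and slightly mixed cohorts and their argument about unobserved labels. Requiring validity on a large class and short length on a smaller one is the framework of Cai and Low (2004).

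Sarkar and Baichoo (2026) find the minimax expected cost of certifying a whole scaling curve, up to logarithmic factors. They also find its leading term at a fixed benchmark as the width tends to zero. Their cost of ruling out rare answers is the analogue of our constraint on the fraction of completed runs. Bounds with a factor of slack in cost cannot resolve our question. Already at $K=1$, doubling the budget from $M$ to $2M$ changes the width from $M^{-3/4}$ to $O(M^{-1})$.

**Abandoning runs.** Random truncation with inverse-probability weights is well established. Rhee and Glynn (2015) optimize monotone continuation probabilities, and our program for first runs has that form. Prangle (2016) applies the idea to simulation. Davidov et al. (2025) and Feldman and Romano (2026) allocate censoring times in language model evaluation under expected budgets. The latter learn continuation probabilities from a pilot, as we do. What we add is a lower bound over all adaptive designs under a hard budget, including the cost of certifying agreement.

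**Repeats chosen from outcomes.** Industrial inspection studies remeasure parts that failed their first test (Severn, Steiner and MacKay, 2019). Lee and Valiant (2021) concentrate repeated flips on a rare class of coins. At $K=1$, our audit is conditional sampling of this kind. Its truncated form and its optimality appear to be new.

| Work | Setting or result | Added here |
|---|---|---|
| Cheng et al. (2026) | Worst case over curves, at budgets from $MK$ to $2MK$ | Each curve and every budget |
| Sarkar and Baichoo (2026) | Expected cost of a band, up to logarithms | Width of one interval, with no slack in a hard budget |
| Feldman and Romano (2026) | Learned continuation rules | Matching lower bounds and optimal audits |

## 3 Problem setup: a fixed grid and its pass@k curve

A *cohort* has $M$ tasks and $L\ge2$ planned runs per task. Run $r$ of task $i$ has an event time $T_{ir}\in\{1,\dots,K+1\}$, where $K+1$ means that no event occurs. We call the event a success, although first failures are handled identically. The target is
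$$\theta=\frac1M\sum_i p_i,\qquad p_i=\frac1L\sum_r\mathbf 1\{T_{ir}>K\}.$$

A *policy* buys steps adaptively at unit cost. It may buy step $k\le K$ of a run once it has bought the earlier steps without seeing the event. It then learns whether $T_{ir}=k$. The purchase is a *repeat* if step $k$ was already bought in another run of the same task.

Budgets are *hard*: they hold for every cohort and all random choices. An interval $I$ is *honest* if it contains $\theta$ with probability at least $1-\alpha$ for every fixed cohort. Throughout, $0<\alpha\le1/12$.

**How width is measured.** A *population* is a distribution over cohorts whose tasks are independent. A fixed cohort is a special case. Let $T_i$ be the event time of a uniformly chosen run of task $i$, and define
$$N_k=\sum_i\Pr(T_i>k),\qquad D=\sum_i\mathbb E\,p_i(1-p_i).$$
We call $N$ the *curve*, since $1-N_k/M$ is pass@$k$. Let $\mathcal P(N)$ contain the populations with curve $N$ that are *pure*, meaning $D=0$. Runs of a solved task may still end at different steps.

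Our upper bounds hold for all these populations, including fixed pure cohorts. Our lower bounds use the *canonical population*, in which the $T_i$ are i.i.d. with curve $N$ and every run of task $i$ ends at $T_i$. Including random cohorts keeps a policy tuned to $N$ from being told the exact score. Narayanan et al. (2024) discuss the shortcuts available to a policy that can guess its input.

**The sequence that controls the answer.** Put
$$U=N_K,\qquad S_k=N_k-U,\qquad v_k=\min\{U,S_k\},\qquad a_k=v_{k-1}-v_k,$$
with $v_k=0$ for $k\ge K$. Thus $v_k$ counts the tasks solved after step $k$, capped at the number of unsolved tasks.

## 4 How event times control uncertainty

In this section, $c>0$ and $C_*$ are absolute constants, and $C_\alpha$ depends only on $\alpha$.

### 4.1 Repeats after one complete pass

First suppose that only repeats are limited. Let $W^{\rm rep}(N,t)$ be the infimum of $\sup_{\mathcal P(N)}\mathbb E|I|$ over honest intervals and policies that buy at most $t$ repeat steps.

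**Theorem 1 (Sharp width for a repeat budget).** For every curve and every integer $t\ge0$,
$$c\sqrt{1+\bar v_t}\;\le\;1+M\,W^{\rm rep}(N,t)\;\le\;C_\alpha\sqrt{1+\bar v_t},\qquad \bar v_t=\frac1{t+1}\sum_{k=0}^{t}v_k .$$
One policy, which observes every task and does not use $N$, satisfies $M\,\mathbb E|I|\le C_\alpha\sqrt{1+\bar v_t+D}$ on every population.

Suppose each task has a single event time, and list the solved times as $\tau_1\ge\tau_2\ge\cdots$. Then
$$\bar v_t=\sum_{j\le\min\{U,\,M-U\}}\min\Big\{1,\frac{\tau_j}{t+1}\Big\}.$$
Only the $U$ slowest solved tasks enter. The cost $K$ of an unsolved run does not appear. Audits chosen in advance cannot match this.

**Proposition 2 (Audits chosen in advance).** Suppose repeats are confined to at most $n$ tasks, selected before any outcome is seen. On the canonical population, every honest interval has
$$1+M\,\mathbb E|I|\ge c\sqrt{\min\{v_0,\,M/(n+1)\}}.$$

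### 4.2 Trading first runs for repeats at any budget

Now let a budget $B$ cover all steps, and define $W(N,B)$ in the same way.

A *plan* is a sequence $1=\pi_0\ge\pi_1\ge\dots\ge\pi_K>0$. Here $\pi_k$ is the probability that a task's first run is allowed to reach step $k$. With $x_k=1/\pi_k-1$, its mean cost and added variance are
$$c(\pi)=\sum_{k=1}^K\pi_kN_{k-1},\qquad \mathcal V(\pi)=\sum_{k=1}^K x_ka_k=\sum_{k=1}^K(x_k-x_{k-1})v_{k-1}.$$
For $w\ge1$, call the plan *$w$-feasible* if $\pi_K\ge1/w$ and $\mathcal V(\pi)\le w^2$. Define
$$F(w)=\min_{\pi\ w\text{-feasible}}c(\pi),\qquad A(w)=\frac1{w^2}\sum_{k:\,v_k>w^2}v_k,\qquad Z(w)=\frac1w\sum_{k<K:\,N_k>w}N_k,$$
where the last two sums start at $k=0$. Finally, set
$$\mathcal B(w)=\begin{cases}F(w)+A(w),&w<U,\\ Z(w),&w\ge U,\end{cases}\qquad w_*=\inf\{w\ge1:\mathcal B(w)\le B\}.$$
The term $F$ pays for first runs and $A$ pays for audits. When $w\ge U$, it is enough to show that few runs survive, which costs $Z$. Since $Z\le F$, the function $\mathcal B$ is nonincreasing. It vanishes at $w=M$.

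**Theorem 3 (Sharp width at every budget).** For every curve and every $B\ge0$,
$$c\,w_*\;\le\;1+M\,W(N,B)\;\le\;C_\alpha\,w_* .$$
The upper bound also holds over all populations with curve $N$ and $D\le w_*^2$.

Since $D\le v_0$, purity is unnecessary when $w_*^2\ge v_0$. The additive one is needed because a large budget can reveal the whole grid.

**Where the lower bound comes from.** Split the steps at the depth where $v_k$ falls to about $w^2$. Before that depth, abandoned runs leave too much uncertainty unless most runs are continued. After it, small changes in the event hazards force a minimum sampling rate. Mixing solved and unsolved tasks forces repeats. The three arguments charge disjoint purchases, so their costs add. From any successful policy we can then extract a feasible plan that fits the same budget.

### 4.3 Working without the curve

The policy of Theorem 3 uses $N$ to allocate its budget, although its coverage never depends on $N$. A target width can replace this knowledge.

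**Theorem 4 (One procedure for all curves).** Fix $w\ge1$, $B\ge0$ and $0<\eta<1$. There is an honest procedure with hard budget $B$ that does not use the curve and satisfies
$$\Pr\{M|I|\le C_{\alpha,\eta}\,w\}\ge1-\eta$$
on every population with $\mathcal B(w)\le B$ and $D\le w^2$. Conversely, if an honest procedure with budget $B$ has $\Pr\{M|I|\le w\}\ge0.9$ on the canonical population, then $\mathcal B(C_*w)\le B$.

## 5 Implementing the designs

For each task, draw a first and a second run uniformly with replacement, with event times $T_i$ and $T_i'$. Also draw $\xi_i$ uniformly on $[0,1]$. All draws are independent. Steps already bought are not bought again.

**The truncated audit.** For $0\le b\le h\le K$, the *$(b,h)$-audit* of task $i$ does the following.

- If $T_i>h$, follow the second run through step $b$, and flag the task if $T_i'\le b$.
- If $b<T_i\le h$, follow it through step $h$, and flag the task if $T_i'>h$.
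- If $T_i\le b$, buy nothing.

Write $f_i$ for the flag indicator. On every fixed cohort and for every $b$,
$$\mathbb Ef_i=\Pr(T_i\le h)\Pr(T_i>h),\qquad |\mathbb Ef_i-p_i(1-p_i)|\le\Pr(h<T_i\le K).\tag{1}$$

**The interval after one pass.** Complete all first runs, and let hats refer to the empirical curve $\hat N_k=\#\{i:T_i>k\}$. Put $h=\min\{t,K\}$ and $b=\min\{k:\hat S_k\le\hat U\}$.

If $b\le h$, carry out $(b,h)$-audits in increasing order of $\xi_i$, spending at most $t$ steps. Let $\rho$ be the value of $\xi_i$ at the first audit that cannot be finished, or one if all finish. Let $f$ count the flags in finished audits. With $\ell=16\log(20/\alpha)$, report
$$MI=\hat U\pm\hat\sigma\sqrt{2/\alpha},\qquad \hat\sigma^2=2\hat v_h+\ell+\mathbf 1\{b\le h\}\frac{8f+\ell}{\rho}.\tag{2}$$

**The interval for a plan.** Here hats refer to a *reference curve* $\hat N$ fixed in advance, which may be wrong. Let $z\ge1$, and let $\pi$ be $z$-feasible for $\hat N$. Continue the first run of task $i$ to step $k$ as long as $\xi_i\le\pi_k$. Put $b=\min\{k:\hat S_k\le\hat U\}$ and $h=\min\{k:\hat v_k\le z^2\}$. Define
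$$X_i=\frac{\mathbf 1\{T_i>b,\ \xi_i\le\pi_b\}}{\pi_b}-\sum_{k=b+1}^K\frac{\mathbf 1\{T_i=k,\ \xi_i\le\pi_k\}}{\pi_k}.$$
Let $\phi(T)$ equal $0$ for $T\le b$, $x_T-x_b$ for $b<T\le K$, and $x_b$ for $T>K$. There are two cases.

- If $\hat U\le z^2$, audit nothing, and set $f_i=0$ and $g(T)=\mathbf 1\{T>K\}$.
- Otherwise $b\le h$. Give a $(b,h)$-audit to each task with $\xi_i\le z^{-2}$, and set $g(T)=\mathbf 1\{h<T\le K\}$.

First runs with $\xi_i\le1/z$ are completed, so we observe
$$Q_i=z\,\mathbf 1\{\xi_i\le1/z\}\,(\phi+g)(T_i)+z^2\,\mathbf 1\{\xi_i\le z^{-2}\}\,f_i.$$
For an error parameter $\delta$, report
$$MI=\sum_iX_i\pm\frac{\hat\sigma}{\sqrt\delta},\qquad\hat\sigma^2=2\sum_iQ_i+16z^2\log(1/\delta).\tag{3}$$
Appendix C runs a nested sequence of these designs to enforce the hard budget.

## 6 Precision at a fixed budget: worked curves

**Late events.** Suppose every event occurs at step $K$, and write $v=v_0$. For $4\le w^2<v$, we have $MK-F(w)\asymp MKw^2/v$ and $A(w)=Kv/w^2$. Take $t=nK$ in Theorem 1 and $B=(M+n)K$ in Theorem 3. With $\bar\theta=U/M$, they give
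$$W^{\rm rep}+\frac1M\asymp\sqrt{\frac{\bar\theta(1-\bar\theta)}{M(n+1)}}+\frac1M,\qquad W+\frac1M\asymp\sqrt{\frac{\bar\theta(1-\bar\theta)}{M(n+\sqrt M)}}+\frac1M .$$
At $\bar\theta=1/2$ these are the rates of Cheng et al., now with constants free of $L$. For extreme scores, adaptive audits help even at $K=1$. With $U=n=\sqrt M$, Theorem 1 gives width $M^{-3/4}$, while Proposition 2 gives the same order. With $U=\sqrt M$ and $n=M^{3/4}$, the former gives $O(M^{-1})$, while audits chosen in advance need order $M^{-7/8}$.

**Saturating curves.** Let $U=M/2$ and $S_k=\frac M2(k+1)^{-\nu}$ for $k<K$, with $\nu>0$ fixed. For $K\le B\le M/2$,
$$\frac{w_*}M\asymp\frac{H}{\sqrt B}+\frac KB,\qquad H=\sum_{k=1}^Kk^{-(1+\nu)/2}\asymp\begin{cases}K^{(1-\nu)/2},&\nu<1,\\ \log(2K),&\nu=1,\\ 1,&\nu>1.\end{cases}$$
For the upper bound, use $\pi_k=\frac B{2M}\max\{k^{-(1+\nu)/2}/H,\,1/K\}$. For the lower bound, an affordable feasible plan has $\pi_1\le1/2$, so $w^2\ge v_0$. Cauchy–Schwarz then gives $2w^2B\ge(\sum_k\sqrt{a_kN_{k-1}})^2\gtrsim M^2H^2$. The constraint $\pi_K\ge1/w$ gives $w\ge MK/(2B)$.

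Uniform sampling of complete runs has width of order $\sqrt{K/B}$ here. At $\nu>1$ and $B=K^2$, it is too wide by a factor of order $\sqrt K$.

**When does abandoning runs fail to help?** Let $R_k=\sum_{j=k}^{K-1}N_j$ be the cost remaining after step $k$. Suppose $v_k/v_0\ge\kappa R_k/R_0$ for all $k$. Summation by parts and Jensen's inequality give
$$\mathcal V(\pi)\ge\frac{\kappa v_0}{R_0}\sum_kx_kN_{k-1}\ge\kappa v_0\Big(\frac{R_0}{c(\pi)}-1\Big).$$
The right side is $\kappa$ times the variance of the constant plan with the same cost. Abandoning started runs then gains at most a factor $\kappa^{-1/2}$ in $w_*$.

## 7 Conclusion

With early stopping, the optimal honest width on pure cohorts depends on the whole pass@$k$ curve. Repeats are priced by the slowest solved tasks, and first runs by a convex program over continuation probabilities. These costs add, and adaptive sampling cannot improve on their sum beyond a constant factor in width.

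The constants are not optimized, and we report no experiments. Optimality is for each curve, so a particular cohort may admit a better design. We have not shown that a policy given only the total budget, with neither the curve nor a target width, attains Theorem 3.

# Supplementary Material (Appendix)

## A Elementary bounds

**(F1) Lower tails.** Let $X$ be a sum of independent variables in $[0,m]$, with mean $\mu$. Then $\operatorname{Var}X\le m\mu$, and Chernoff's bound gives $\Pr(X<\mu/2)\le e^{-\mu/(8m)}$. Hence $\mu\le2X+8m\log(1/\delta)$ except with probability $\delta$.

**(F2) Anticoncentration.** Let $X$ be a sum of independent variables, each within one of its mean, with $\operatorname{Var}X=\sigma^2$. By the Berry–Esseen theorem (Shevtsova, 2010), its distribution function is within $0.56/\sigma$ of the matching normal one. An interval of length at most $u$, where $u\ge1$, therefore has probability at most $2u/\sigma$.

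**(F3) Uniform ratios.** Let $X(k)$, $0\le k\le K$, be a sum of independent nonincreasing $[0,1]$-valued processes, with mean $\mu(k)$. For each $\delta>0$ there is $\Gamma_0=\Gamma_0(\delta)\ge1$ such that, except with probability $\delta$,
$$\Gamma_0^{-1}\le\frac{X(k)+1}{\mu(k)+1}\le\Gamma_0\quad\text{for all }k.$$
To see this, group the indices by $j=\lfloor\log_2(\mu(k)+1)\rfloor$. For $j\ge j_0$, apply $\Pr(|X-\mu|>\mu/2)\le4/\mu$ at both ends of each group and use monotonicity. The failure probabilities total $O(2^{-j_0})$. For the other indices the lower bound is trivial, and Markov's inequality at the first of them gives the upper bound.

**The split at scale $z$.** Put $h=\min\{k:v_k\le z^2\}$. Call steps $k\le h$ *early* and the others *late*, and write $c_{\rm late}(\pi)=\sum_{k>h}\pi_kN_{k-1}$. Let
$$P=\max_{0\le d<h}\frac1{v_d}\sum_{k=d+1}^hN_{k-1},$$
with $P=0$ if $h=0$. Using $1-\pi_k\le x_k$ and summing by parts, every plan satisfies
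$$\sum_{k\le h}(1-\pi_k)N_{k-1}\le P\,\mathcal V(\pi).\tag{4}$$
Summing $\sum_{k=d+1}^hN_{k-1}\le Pv_d$ over $d<h$ gives
$$\sum_i\mathbb E\min(T_i,h)^2=\sum_{k\le h}(2k-1)N_{k-1}\le2Pz^2A(z).\tag{5}$$

Let $d$ attain the maximum. Define a *thinning plan* $\gamma$ equal to $1$ for $k\le d$, to $v_d/(v_d+z^2)$ for $d<k\le h$, and to $1/2$ for $k>h$. Then $\gamma\ge1/2$ and $\mathcal V(\gamma)\le2z^2$. For every plan $\pi$, the pointwise product $\gamma\pi$ is a plan, and
$$\sum_{k\le h}(1-\gamma_k)N_{k-1}\ge\frac{Pz^2}2,\qquad\mathcal V(\gamma\pi)\le2\mathcal V(\pi)+2z^2.\tag{6}$$

## B Sharp rates after one complete pass

### B.1 Upper bound

**Coverage of (2).** Fix a cohort, and let $U$, $S_h$ and $D$ refer to it. The count $\hat U$ has mean $M\theta$ and variance $D$. By Chebyshev's inequality, it suffices to prove $D\le\hat\sigma^2$ except with probability $\alpha/2$.

Put $D_h=\sum_i\Pr(T_i\le h)\Pr(T_i>h)$. By (1), $D\le\min\{U,\,S_h+D_h\}$. By (F1), both $U\le2\hat U+\ell$ and $S_h\le2\hat S_h+\ell$ hold except with probability $\alpha/10$. If $b>h$, then $\hat v_h=\hat U$ and we are done. Otherwise $\hat v_h=\hat S_h$, and we must show $D_h\le(8f+\ell)/\rho$ even though $b$ and $\rho$ depend on the data.

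Assume $D_h>0$. Let $k_0$ be a median of the measure on $\{1,\dots,h\}$ with masses $\sum_i\Pr(T_i=k)\Pr(T_i>h)$. Define
$$f_i^-=\mathbf 1\{T_i>h,\ T_i'\le k_0\},\qquad f_i^+=\mathbf 1\{k_0\le T_i\le h,\ T_i'>h\}.$$
Each family has total mean at least $D_h/2$. If $b\ge k_0$, then $f_i\ge f_i^-$ for all $i$. If $b<k_0$, then $f_i\ge f_i^+$ for all $i$.

Consider $u_j=2^j\ell/D_h\le1$ for $j\ge0$. By (F1), each sum $\sum_if_i^\pm\mathbf 1\{\xi_i<u_j\}$ is at least $u_jD_h/4$, except with probability $(\alpha/20)^{2^j}$. Over both signs and all $j$, these probabilities total at most $\alpha/5$. Outside these events, either $\rho<\ell/D_h$, or some $u_j\in(\rho/2,\rho]$ gives $f\ge\rho D_h/8$. Both cases give the claim.

**Width of (2).** Now take any population. Let $c_i$ and $f_i$ be the cost and flag that a finished audit of task $i$ would have, both zero if $b>h$. They do not depend on $\xi$. Condition on everything except $\xi$.

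For $u<1$, the event $\rho\le u$ implies $\sum_ic_i\mathbf 1\{\xi_i\le u\}\ge t+1$. Its probability is therefore at most $u\sum_ic_i/(t+1)$. Also, $u^{-1}\sum_if_i\mathbf 1\{\xi_i\le u\}$ is a reverse martingale in $u$, so Doob's inequality gives $\Pr(f/\rho\ge y)\le\sum_if_i/y$. Integrating these tails,
$$\mathbb E_\xi\,\rho^{-1/2}\le1+2\Big(\frac{\sum_ic_i}{t+1}\Big)^{1/2},\qquad\mathbb E_\xi\,(f/\rho)^{1/2}\le2\Big(\sum_if_i\Big)^{1/2}.$$

Let $J_k=\#\{i:b<T_i\le K,\ k<T_i'\le K\}$. It is at most $\hat S_b\le\hat U$ and at most $\#\{i:k<T_i'\le K\}$. Hence $\mathbb EJ_k\le v_k$. Likewise $\mathbb E\hat v_k\le v_k$.

Suppose $b\le h$. The first $b$ steps of all audits cost at most $b\hat N_b\le2b\hat U\le2\sum_{k<h}\hat v_k$. For $b\le k<h$, step $k+1$ is bought only in tasks counted by $J_k$ or having $T_i\le K<T_i'$. A flagged task has two different labels, or is counted by $\hat S_h=\hat v_h$, or is counted by $J_h$. Thus
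$$\mathbb E\sum_ic_i\le3\sum_{k<h}v_k+hD\le(t+1)(3\bar v_t+D),\qquad\mathbb E\sum_if_i\le2v_h+2D.$$
Since $v_h\le\bar v_t$, Jensen's inequality gives $\mathbb E\hat\sigma\le C_\alpha\sqrt{1+\bar v_t+D}$.

### B.2 Lower bound

Work under the canonical population. A *transcript* consists of the policy's random seed, purchases and answers. For $w\ge1$, call an honest procedure *$w$-precise* if $\Pr(M|I|\le w)\ge1/2$.

Suppose we couple its execution with one on another random cohort, with score $\theta'$, so that the transcripts differ with probability at most $1/12$. Honesty under both laws gives
$$\Pr\{M|\theta-\theta'|\le w\}\ge\tfrac12-2\alpha-\tfrac1{12}\ge\tfrac14.\tag{7}$$
Write $m_k=N_{k-1}-N_k$. Note that $a_k\le m_k$ and $\sum_ka_k\le U$.

**Lemma 5 (Hidden mixing).** If a $w$-precise procedure buys $t_0$ repeat steps in expectation, then $\sum_{k<n}v_k\le2048\,w^2n$ for every integer $n\ge\max\{1,12t_0\}$.

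*Proof.* Choose $0\le\beta_k\le a_k$ and give each task at most one mark, independently. A task with $T_i=k\le K$ receives mark $k$ with probability $\beta_k/m_k$. A task with $T_i=K+1$ receives mark $k$ with probability $\beta_k/U$. Given mark $k$, the time $T_i$ is uniform on $\{k,K+1\}$.

In the alternative cohort, unmarked tasks are unchanged. A task marked $k$ has $L$ independent uniform entries in $\{k,K+1\}$. We generate these as a list whose first element is $T_i$, and assign them to runs in the order in which step $k$ is bought. Because the entries are i.i.d., this gives the correct joint law of transcript and score. The two transcripts agree unless the canonical execution buys step $k$ twice in a task marked $k$.

The difference $M(\theta'-\theta)$ is a sum of independent mean-zero terms bounded by one. Given a mark and $T_i$, a term has mean $\pm(L-1)/(2L)$, so its second moment is at least $1/16$. The expected number of marks is $2\sum_k\beta_k$, so the variance is at least $\sum_k\beta_k/8$. If the transcripts differ with probability at most $1/12$, then (7) and (F2) yield
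$$\sum_k\beta_k\le2048\,w^2.\tag{8}$$

Take $\beta_k=a_k\min\{1,k/n\}$. Let $e_i$ be the second-largest depth reached in task $i$ by the canonical execution. Given the seed and all the $T_i$, task $i$ has a mark at most $e_i$ with probability at most $e_i/n$. Since $\sum_ie_i$ is at most the number of repeats, the transcripts differ with probability at most $t_0/n\le1/12$. Finally, $\sum_k\beta_k=n^{-1}\sum_{k<n}v_k$. ∎

Every honest procedure is $w$-precise for $w=1+2M\mathbb E|I|$. Lemma 5 with $n=12(t+1)$ gives $\bar v_t\le12\cdot2048\,w^2$. This completes Theorem 1.

For Proposition 2, assume $v_0>0$ and take $\beta_k=\epsilon a_k$ with $\epsilon=\min\{1,M/(24(n+1)v_0)\}$. The selected tasks contain a mark with probability at most $2n\epsilon v_0/M\le1/12$. Now (8) gives the result.

## C Sharp rates at every budget

### C.1 Upper bound

**Lemma 6 (Interval for a plan).** On every fixed cohort, except with probability $2\delta$, the interval (3) covers $\theta$ and $D\le\hat\sigma^2$. Suppose a population satisfies $D\le z^2$, $U\le\Gamma\hat U$, and $S_k\le\Gamma(\hat S_k+z)$ for all $k$, where $\Gamma\ge1$. Then $\mathbb E\sum_iQ_i\le7\Gamma z^2$, and the mean audit cost is at most $3\Gamma\hat A(z)$.

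*Proof.* Given $T_i$, the variable $X_i$ has mean $\mathbf 1\{T_i>K\}$ and variance $\phi(T_i)$. On a fixed cohort, therefore, $\mathbb EX_i=p_i$ and
$$\operatorname{Var}X_i=p_i(1-p_i)+\mathbb E\phi(T_i)\le\mathbb EQ_i.$$
The inequality uses $p_i(1-p_i)\le p_i$ when $\hat U\le z^2$, and (1) otherwise. Since $0\le Q_i\le2z^2$, (F1) and Chebyshev's inequality give the first claim.

For a population,
$$\sum_i\mathbb E\phi(T_i)=x_bU+\sum_{k>b}(x_k-x_{k-1})S_{k-1}\le\Gamma\{\hat{\mathcal V}(\pi)+zx_K\}\le2\Gamma z^2,$$
because $\hat v_k=\hat U$ for $k<b$ and $\hat v_k=\hat S_k$ for $k\ge b$. If $\hat U\le z^2$, the rest of $\mathbb E\sum_iQ_i$ is $U\le\Gamma z^2$. Otherwise (1) bounds it by $2S_h+D\le5\Gamma z^2$.

Audits occur only if $\hat U>z^2$. Auditing every task would have mean cost at most
$$bN_b+\sum_{k=b}^{h-1}(S_k+D)\le3\Gamma b\hat U+3\Gamma\sum_{k=b}^{h-1}\hat S_k=3\Gamma\sum_{k<h}\hat v_k.$$
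Each task is audited with probability $z^{-2}$. ∎

The next lemma shows that relaxing the width saves enough to absorb random costs.

**Lemma 7 (Budget margin).** Let $w,s\ge1$ satisfy $2sw<U$. Put $\Delta=F(w)-F(2sw)$, and let $\pi$ attain $F(2sw)$. For the split at $z=sw$,
$$Pz^2\le4\Delta,\qquad K-h\le\frac\Delta s,\qquad c_{\rm late}(\pi)\le16\Delta,\qquad\sum_i\mathbb E\min(T_i,h)^2\le\frac{8\Delta A(w)}{s^2}.$$
The first runs under $\pi$ cost more than $F(w)+A(w)/2$ with probability at most $8/s^2+e^{-s/130}$.

*Proof.* Let $\pi^0$ attain $F(w)$. For $k\le h$, we have $x_k^0v_{k-1}\le\mathcal V(\pi^0)\le z^2<v_{k-1}$, so $\pi_k^0\ge1/2$. By (6), $\gamma\pi^0$ is $2z$-feasible and
$$\Delta\ge c(\pi^0)-c(\gamma\pi^0)\ge\frac{Pz^2}4+\frac{c_{\rm late}(\pi^0)}2.$$
Also $c_{\rm late}(\pi^0)\ge(K-h)U/w\ge2s(K-h)$. This proves the first two bounds.

From $c(\pi)\le c(\pi^0)$ and (4), we get $c_{\rm late}(\pi)\le c_{\rm late}(\pi^0)+4Pz^2\le16\Delta$. The fourth bound follows from (5) and $A(sw)\le A(w)/s^2$.

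For the cost to exceed $F(w)+A(w)/2$, either its early part exceeds its mean by more than $(\Delta+A(w))/2$, or its late part does so by more than $\Delta/2$. Chebyshev's inequality bounds the first probability by $8/s^2$. The late part has independent summands in $[0,\Delta/s]$ and variance at most $16\Delta^2/s$. Bernstein's inequality bounds the second probability by $e^{-s/130}$. ∎

**Nested stages.** Put $w=2w_*$, so that $\mathcal B(w)\le B$. Define $z_j=2^jw$ and $\delta_j=\alpha/\{2j(j+1)\}$ for $1\le j\le J$, where $J$ is the first positive index with $z_J\ge M$. All stages share the same runs and the same $\xi_i$.

- If $z_j<U$, let $\pi^{(j)}$ attain $F(z_j)$. Use the plan $\min_{i\le j}\pi^{(i)}$. Its entries are at least $1/z_j$ and its variance is at most $\sum_{i\le j}z_i^2\le2z_j^2$. Form (3) with $\hat N=N$, $z=2z_j$ and $\delta=\delta_j$.
- If $z_j\ge U$, let $k_j=\min\{k:N_k\le z_j\}$. Follow the first runs with $\xi_i\le1/z_j$ through step $k_j$, and let $G$ count the survivors. Form $MI_j=[0,\,z_j(2G+8\log(1/\delta_j))]$. On any fixed cohort $\mathbb EG\ge M\theta/z_j$, so (F1) bounds the error probability by $\delta_j$.

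Run the stages in the order $J,J-1,\dots,1$, stopping before the budget would be exceeded. Report the interval of the last finished stage. Stage $J$ costs nothing. Each $I_j$ is defined whether or not its stage is reached, so a union bound proves honesty.

Now take a population with curve $N$ and $D\le w_*^2$. We claim that stage $j$ is left unfinished with probability at most $C4^{-j}$. The first-run steps of stage $j$ contain those of all stages with larger index.

If $z_j\ge U$, the cost has mean $Z(z_j)\le2^{-j}B$ and summands at most $k_j\le Z(z_j)$. Its second moment is at most $2\cdot4^{-j}B^2$, which proves the claim.

If $z_j<U$, apply Lemma 7 with $s=2^{j-1}$ to the first runs. By Lemma 6, the audits of all stages $i\ge j$ have mean cost at most $\sum_{i\ge j}3A(2z_i)\le4^{-j}A(w)$. They exceed $A(w)/2$ with probability at most $2\cdot4^{-j}$. The claim follows.

Lemma 6, the bound $\mathbb EG\le1$ and the variance bound in (F1) give $(\mathbb E|MI_j|^4)^{1/4}\le C_\alpha j^2z_j$. For $j\ge2$, the interval $I_j$ is reported only if stage $j-1$ is unfinished. Hölder's inequality gives
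$$M\,\mathbb E|I|\le C_\alpha\sum_{j\ge1}j^2\,2^jw\,(4^{-j})^{3/4}\le C_\alpha'w_*.$$

### C.2 Lower bound

Work under the canonical population. Let $n_k$ count the tasks in which step $k$ is bought, and put $\bar\pi_k=\mathbb En_k/N_{k-1}$ when $N_{k-1}>0$. The total cost is $\sum_kn_k$ plus the number of repeats.

Whether step $k$ is bought in task $i$ depends on $T_i$ only through $\min(T_i,k)$. Hence $\mathbb En_{k+1}\le\mathbb En_k\cdot N_k/N_{k-1}$, and $1\ge\bar\pi_1\ge\bar\pi_2\ge\cdots$.

**Lemma 8 (Required sampling rates).** A $w$-precise procedure satisfies the following.

1. If $N_{k-1}\ge40w$, then $\bar\pi_k\ge1/(480w)$.
2. If $U\ge40w$, $z\ge w$ and $v_h\le z^2$, then $\sum_{k>h}a_k/\bar\pi_k\le Cz^2$ for an absolute $C$.

*Proof of 1.* One of the groups $\{T_i>K\}$ and $\{k\le T_i\le K\}$ has mean size at least $N_{k-1}/2$. Mark its members independently with probability $40w/N_{k-1}$. Change marked unsolved tasks to time $k$, or marked solved tasks to time $K+1$.

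The transcripts differ only if step $k$ is bought in a marked task. This has probability at most $40w\bar\pi_k$. The difference $M|\theta-\theta'|$ is binomial with mean at least $20w$, so it is at most $w$ with probability at most $1/5$. By (7), $40w\bar\pi_k>1/12$.

*Proof of 2.* Put $\tilde v_k=US_k/N_k\in[v_k/2,v_k]$ and
$$\Sigma=\sum_{k>h}\frac{\tilde v_{k-1}-\tilde v_k}{\bar\pi_k}=\sum_{k>h}\frac{U^2m_k}{\bar\pi_kN_{k-1}N_k}.$$
This is the classical Greenwood variance. Since $1/\bar\pi_k$ is nondecreasing, summation by parts gives $\sum_{k>h}a_k/\bar\pi_k\le2\Sigma$. Suppose $\Sigma\ge\Lambda z^2$ for a large absolute $\Lambda$.

For $k>h$, multiply the hazard $m_k/N_{k-1}$ by $1-\epsilon_k$, where
$$\epsilon_k=\frac{U}{10\sqrt\Sigma\,\bar\pi_kN_{k-1}}.$$
Part 1 gives $\epsilon_k\le48w/\sqrt\Sigma\le1/2$. Let $\Pr'$ be the canonical population with these hazards. Its mean unsolved count is $U\prod_{k>h}(1+\epsilon_km_k/N_k)=U+\mu$, where $\mu\ge\sqrt\Sigma/10$.

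Consider the transcript together with all values $\min(T_i,h+1)$, whose law is unchanged. The only further information comes from first purchases of late steps, and each is a Bernoulli trial with the relevant hazard. The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$ bound the relative entropy of these data by
$$\sum_{k>h}\mathbb En_k\cdot\frac{2\epsilon_k^2m_k}{N_k}=\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$.

Let $G=(U/N_h)\,\#\{i:T_i>h\}$. The variable $M\theta-G$ has mean zero and variance $\tilde v_h\le z^2$ under $\Pr$. Under $\Pr'$ it has mean $\mu$ and variance at most $z^2+\mu$.

Let $\mathcal E$ be the event that $M|I|\le w$ and $MI$ meets $[G-\mu/4,G+\mu/4]$. It is determined by the data above. For large $\Lambda$ we have $w\le\mu/4$, so honesty and Chebyshev's inequality give
$$\Pr(\mathcal E)\ge\frac12-\alpha-\frac{16z^2}{\mu^2},\qquad{\Pr}'(\mathcal E)\le\alpha+\frac{4(z^2+\mu)}{\mu^2}.$$
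For large $\Lambda$ these differ by more than $1/10$, a contradiction. ∎

**Extracting a plan with the same budget.** Suppose an honest procedure has budget $B$ and $\Pr(M|I|\le w)\ge0.9$, with $w\ge1$. We prove $\mathcal B(C_*w)\le B$ for a large absolute $C_*\ge960$.

If $U\le C_*w$, part 1 of Lemma 8 gives $B\ge\sum_k\mathbb En_k\ge Z(C_*w)$, as required. Assume $U>C_*w$. Take the split at $z=1024w$, and write $A=A(z)$ and $C_h=\sum_{k\le h}N_{k-1}$.

*Step 1: early steps use nearly their full cost.* Let $d_i$ be the largest depth bought in task $i$. Given the transcript, the times of tasks with unknown labels are independent, each conditioned on $T_i>d_i$. The conditional variance of $M\theta$ is
$$R=\sum_{i\text{ unknown}}\frac{US_{d_i}}{N_{d_i}^2}\ge\frac12\sum_{i\text{ unknown}}\frac{v_{d_i}}{N_{d_i}}.$$
If $M|I|\le w$ and $R>16w^2$, then (F2) bounds the conditional coverage by $1/2$. This event therefore has probability at most $2\alpha\le1/6$.

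Write $\sum_{k\le h}n_k=\sum_i\min(T_i,h)-Y$, where $Y=\sum_i(\min(T_i,h)-d_i)_+$. By the definition of $P$, the conditional mean of $Y$ is at most $2PR$. Markov's inequality gives $\Pr(R\le16w^2,\,Y>Pz^2/4)\le0.1$.

By (5) and Chebyshev's inequality, $\sum_i\min(T_i,h)\ge C_h-Pz^2/4-20A$ except with probability $0.1$. Since $0.9-1/6-0.2>1/2$, with probability above $1/2$ we have both
$$M|I|\le w\qquad\text{and}\qquad\sum_{k\le h}n_k\ge C_h-Pz^2/2-20A.\tag{9}$$

*Step 2: cap the other purchases.* Put $B'=B-C_h+Pz^2/2+20A$, which is nonnegative by (9). Modify the procedure to stop and report $[0,1]$ just before $\sum_{k>h}n_k$ plus the number of repeats would exceed $B'$. Because the budget is hard, this changes nothing on the event (9). The modified procedure is therefore honest and $w$-precise.

Let $\bar\pi$ and the mean number of repeats $t_0$ now refer to the modified procedure. Then
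$$c_{\rm late}(\bar\pi)+t_0\le B'.\tag{10}$$

*Step 3: repeats cost at least $21A$.* Apply Lemma 5 with $n=\max\{1,\lceil12t_0\rceil\}$. It gives $v_{n-1}\le2048w^2\le z^2$, so $h\le n-1$. If $h=0$, then $A=0$. Otherwise $n\ge2$, so $n\le24t_0$ and
$$A\le\frac{2048\,w^2n}{z^2}\le\frac{t_0}{21}.$$

*Step 4: assemble the plan.* Let $\pi_k=1$ for $k\le h$ and $\pi_k=\bar\pi_k$ for $k>h$. By Lemma 8 and (6), the plan $\gamma\pi$ is $C_*w$-feasible once $C_*\ge1024$ is large enough. By (6), (10) and Step 3,
$$c(\gamma\pi)\le C_h-\frac{Pz^2}2+c_{\rm late}(\bar\pi)\le B+20A-t_0\le B-A.$$
Since $A(C_*w)\le A$, we obtain $\mathcal B(C_*w)\le B$.

This proves the converse in Theorem 4. Taking $w=1+10M\mathbb E|I|$ proves the lower bound in Theorem 3.

## D Learning the plan from a pilot

We prove the first part of Theorem 4. Take $\Gamma_0$ from (F3) with failure probability $\eta/6$. Put $\Gamma=8\Gamma_0^2$ and $\ell_0=5\Gamma_0^2$. For a constant $s\ge1$ chosen last, set
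$$u=4sw,\qquad z^2=2\Gamma(1+\Gamma^2)u^2.$$

**The procedure.** Put each task in a pilot independently with probability $1/u$. Advance the pilot's first runs together, one step at a time. Let $G_k$ count pilot tasks with $T_i>k$. As soon as $G_k\le\ell_0$ for some $0\le k\le K$, stop and report
$$MI=[0,\,u(2\ell_0+8\log(2/\alpha))].$$

If this never happens, set $\hat N_k=uG_k$, and let $\hat\pi$ attain $\hat F(z)$. Apply the design (3) to the other tasks, with fresh $\xi_i$ and $\delta=\alpha/8$. Report
$$MI=G_K+\sum_{i\notin\text{pilot}}X_i\pm\frac{3\hat\sigma}{\sqrt\delta}.$$
If the budget would be exceeded at any point, stop and report $[0,1]$.

**Coverage.** Fix a cohort. By (F1) applied to $G_K$, the first interval is reported and misses with probability at most $\alpha/2$.

For the second interval, let $D'$ be the sum of $p_i(1-p_i)$ outside the pilot. Given the pilot, Lemma 6 shows that $D'\le\hat\sigma^2$ and that the error outside the pilot is at most $\hat\sigma/\sqrt\delta$, except with probability $2\delta$. Since $\mathbb ED'\ge D/2$, (F1) gives $D\le4D'+16\log(1/\delta)$ except with probability $\delta$. On these events $D\le5\hat\sigma^2$.

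The pilot's error has mean zero and variance $D/u\le D/4$. Except with probability $\delta$, it is at most $\sqrt{D/(4\delta)}\le2\hat\sigma/\sqrt\delta$. The failure probabilities total at most $\alpha$.

**Accuracy of the pilot.** Take a population with $\mathcal B(w)\le B$ and $D\le w^2$. Let $N'_k=\sum_{i\notin\text{pilot}}\Pr(T_i>k)$, and write $c'$ for costs computed with $N'$. Let $\Omega$ be the event that (F3) holds for $G_k$, $G_k-G_K$ and $N'_k$. It has probability at least $1-\eta/2$.

On $\Omega$, the pilot stops once $N_k\le u$. The steps it can buy before then have mean cost $Z(u)\le B/(4s)$. It is therefore affordable except with additional probability $1/(4s)$. If it stops, the interval has the required width.

Otherwise $G_K>\ell_0$, which on $\Omega$ forces $U>4\Gamma_0u$. Then $\hat N_k/N_k\in[1/(2\Gamma_0),2\Gamma_0]$ and $N'_k/N_k\in[1/(4\Gamma_0),1]$. Hence $\hat N_k$, $N_k$ and $N'_k$ agree within a factor $\Gamma$. The same holds for $\hat S_k+u$ and $S_k+u$, and for $\hat v_k+u$ and $v_k+u$. The rest of the proof treats this case.

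**The learned plan has no excess mean cost.** Let $\pi$ attain $F(2sw)$, and put $\pi'_k=(\pi_k-1/u)/(1-1/u)$. Since $\pi_K\ge2/u$, we have $\pi'_K\ge1/u$ and $x'_k\le2x_k$. Thus
$$\hat{\mathcal V}(\pi')\le\Gamma\{\mathcal V(\pi')+ux'_K\}\le2\Gamma u^2.$$

The program for $\hat\pi$ is convex, and the all-ones plan satisfies its variance constraint strictly. Hence, for some $\lambda\ge0$, the plan $\hat\pi$ minimizes $\hat c+\lambda\hat{\mathcal V}$ over plans with last entry at least $1/z$, and $\lambda\hat{\mathcal V}(\hat\pi)=\lambda z^2$. Comparing it with $\min(\hat\pi,\pi')$ and with $\max(\hat\pi,\pi')$ gives
$$\sum_k\hat N_{k-1}(\hat\pi_k-\pi'_k)_+\le\lambda\hat{\mathcal V}(\pi')\le2\Gamma u^2\lambda,$$
$$\sum_k\hat N_{k-1}(\pi'_k-\hat\pi_k)_+\ge\lambda\{z^2-\hat{\mathcal V}(\pi')\}\ge2\Gamma^3u^2\lambda.$$
Replacing $\hat N$ by $N'$ changes each sum by at most a factor $\Gamma$. Therefore
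$$c'(\hat\pi)\le c'(\pi').\tag{11}$$

**The realized cost.** Use $\Delta$ and the split at $sw$ from Lemma 7. That lemma has the following consequence. If a plan is run on any subset of tasks and has mean late cost $m$, its first-run cost has variance at most
$$\frac{16\Delta A(w)}{s^2}+\frac{2\Delta m}{s}.\tag{12}$$

Let $H$ be the cost of completing all pilot runs, plus $c'(\pi')$. Identify the pilot with $\{i:\xi_i\le1/u\}$ in a run of $\pi$ on all tasks. Then $H$ is the conditional mean cost of that run given the pilot. So $\mathbb EH=F(2sw)$, and $\operatorname{Var}H$ is bounded by (12) with $m=16\Delta$.

By (11), the conditional mean of our total first-run cost is at most $H$. Moreover, $\mathcal V(\hat\pi)\le\Gamma(z^2+uz)\le2\Gamma z^2$. Hence (11), (4) and Lemma 7 give
$$c'_{\rm late}(\hat\pi)\le c'_{\rm late}(\pi')+P\,\mathcal V(\hat\pi)\le C_\Gamma\Delta.$$
Thus $\operatorname{Var}H$ and the conditional variance of our first-run cost are both at most $C_\Gamma(\Delta+A(w))^2/s$. Two applications of Chebyshev's inequality bound that cost by $F(2sw)+(\Delta+A(w))/2$, except with probability $C_\Gamma/s$.

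If $\hat v_k>z^2$, then $v_k\ge\hat v_k/(2\Gamma)>w^2$. Hence $\hat A(z)\le A(w)/s^2$. The tasks outside the pilot meet the hypotheses of Lemma 6, so the audits cost more than $A(w)/2$ with probability at most $6\Gamma/s^2$.

Outside these events, the total cost is at most $F(2sw)+\Delta+A(w)=\mathcal B(w)\le B$. Choose $s=s(\eta)$ so that all the probabilities involving $s$ total at most $\eta/4$. Finally, Lemma 6 and Markov's inequality give $\hat\sigma\le C_{\alpha,\eta}w$ except with probability $\eta/4$. This completes Theorem 4. ∎
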